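# Sharp Cutoff-Rate Bounds on the Uniform-Input Information Rate of the Gaussian Channel Under Convex Sliding-Window Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merhav and Shamai bound the capacity of the Gaussian channel under sliding-window constraints by drawing the input uniformly from the admissible set. They reduce the mutual information to a double integral over that set, at the price of an additive penalty. We determine how much this reduction can deliver when the costs are convex.

Our main inequality holds for every log-concave input, in every dimension and at every signal-to-noise ratio (SNR). The mutual information is at least the cutoff rate of the same input at $4/e$ times the SNR (1.68 dB), and at most its cutoff rate at $e$ times the SNR (4.34 dB). This is one case of a dimension-free comparison between Rényi entropies of any two orders.

For nonnegative convex costs with bounded, strictly feasible admissible sets, we obtain a capacity lower bound that has no penalty and is given by a fixed integral kernel. No analysis of the uniform input can improve this bound by more than 2.67 dB. Both constants are best possible within this class of constraints. For bounded inputs that are not log-concave, the lower bound holds after a convex envelope is taken.

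**Index Terms:** Gaussian channel, sliding-window constraints, cutoff rate, Rényi entropy, log-concavity, volume exponent.

## 1. Introduction

Apart from the case of an average power limit, the capacity of the input-constrained Gaussian channel is seldom known in closed form. A peak limit already calls for numerical optimization [1]. When the constraint couples neighboring symbols, even a single-letter expression is usually unavailable. Geometric lower bounds are then attractive, because they require only integration over the set $\mathcal S_n$ of admissible inputs (see, e.g., [2]).

Merhav and Shamai [3] developed this approach for general additive constraints. Their first bound combines the volume of $\mathcal S_n$ with the entropy power inequality (EPI). Their second works directly with the mutual information of the uniform input on $\mathcal S_n$. For constraints with memory, it leads to an iterated integral whose kernel varies with the channel output. To recover a fixed kernel, they apply Jensen's inequality and a change of measure, and arrive at
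$$F(t)=-\log \mathbf E\exp\left\{-\frac{\|X-X'\|^2}{4t}\right\},\tag{1}$$
where $X'$ is an independent copy of the input $X$. Both steps leave an additive penalty. The continuation of this derivation is the first direction for future work listed in [3].

The function $F$ has a long history. At noise variance $\sigma^2$, the cutoff rate of the input is $F(2\sigma^2)$, which never exceeds the mutual information [4]. Under a power constraint, the gap between the cutoff rate and capacity tends to 3 dB at low SNR and to 1.68 dB at high SNR [5], [6]. Related pairwise-distance bounds for mixtures appear in [7]. For log-concave inputs, the Rényi entropy comparisons of Bobkov and Madiman [8] and of Fradelizi, Madiman and Wang [9] give
$$|I(X;Y)-F(\sigma^2)|\le \frac n2\log\frac e2.\tag{2}$$
The error term in (2) is proportional to the dimension $n$, even when most directions carry no information, as happens at low SNR or under a narrowband constraint.

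In this work, we replace the additive error by a change in SNR. For every log-concave input, we prove that
$$F\left(\frac e2\,\sigma^2\right)\le I(X;Y)\le F\left(\frac 2e\,\sigma^2\right).\tag{3}$$
For convex constraints, the left inequality removes the penalty of [3] and gains 1.68 dB on the cutoff rate at all SNRs. The right inequality limits every further improvement that keeps the uniform input. We also show that neither factor can be improved for convex sliding-window constraints. The proof of the right inequality uses the Gaussian (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey [10], in a form without symmetry that was recently obtained for convex sets in [11] and [12].

We stress that the upper bound in (3) concerns the given input. It is not an upper bound on capacity, which may be achieved by a very different input.

The paper is organized as follows. Section 2 contains the notation, the setting and the objective. In Section 3, we derive (3) from a general comparison theorem. In Section 4, we apply it to constraints with memory, give examples, establish the optimality of the constants, and treat non-convex constraints. Section 5 concludes. The longer proofs are in the appendices.

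## 2. Notation Conventions, Setup, and Objective

### 2.1 Notation Conventions

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\Delta$ is the Laplacian. A random vector is *log-concave* if it has a log-concave density on its affine hull. We use the Prékopa–Leindler inequality and its standard consequences [13]: marginals, linear images and convolutions preserve log-concavity.

Let $N\sim\mathcal N(0,I_n)$ be independent of $X$, and let $\gamma_t$ be the density of $\sqrt tN$. The density of $X+\sqrt tN$ is denoted by $p_t=e^{-u_t}$. The Rényi entropy of a density $p$ is $h_\alpha=\frac1{1-\alpha}\log\int p^\alpha$, with $h_1=h$ and $h_\infty=-\log\sup p$. We set
$$H_\alpha(t)=h_\alpha(X+\sqrt tN)-h_\alpha(\sqrt tN).$$
Then $H_1(t)$ is the mutual information $I(t)=I(X;X+\sqrt tN)$, and a Gaussian integration gives $H_2(t)=F(t)$. Finally, let
$$b(\alpha)=\alpha^{1/(\alpha-1)},\qquad \delta(\alpha)=\log\alpha-1+\frac1\alpha\ge0,$$
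with $b(1)=e$ and $b(\infty)=1$. These functions satisfy
$$h_\alpha(\sqrt tN)=\frac n2\log[2\pi t\,b(\alpha)],\qquad \frac{d\log b(\alpha)}{d\alpha}=-\frac{\delta(\alpha)}{(\alpha-1)^2}.\tag{4}$$

### 2.2 Setup

The channel is $Y=X+\sigma N$. As in [3], there are $k$ cost functions of window length $m$, and
$$\mathcal S_n=\{x:\ \Phi_j(x)\le n\Gamma_j,\ j=1,\ldots,k\},\qquad \Phi_j(x)=\sum_{i=m}^n\phi_j(x_{i-m+1},\ldots,x_i).$$
The capacity is $C(\Gamma)=\liminf_n\frac1n\sup I(X;Y)$, where the supremum is over inputs supported on $\mathcal S_n$. The volume exponent is $v(\Gamma)=\lim_n\frac1n\log\mathrm{Vol}(\mathcal S_n)$. When $X$ is uniform on $\mathcal S_n$, we write $I_n$ and $F_n$ for $I$ and $F$.

We call the constraints *regular convex* if the following conditions hold.

1. Each $\phi_j:\mathbb R^m\to[0,\infty]$ is convex and lower semicontinuous.
2. The set $\mathcal S_n$ is bounded for all large $n$.
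3. For some real $a$, each $\phi_j$ is finite near $(a,\ldots,a)$ and $\phi_j(a,\ldots,a)<\Gamma_j$.

Limits on the power, absolute value or peak of the input and of its filtered versions give costs of this kind. A hard limit is represented by a cost with values in $\{0,\infty\}$ and any positive $\Gamma_j$.

### 2.3 Objective

We seek the smallest constants $c_1$ and $c_2$ for which $F(c_1\sigma^2)\le I(\sigma^2)\le F(\sigma^2/c_2)$ holds for all log-concave inputs and all $\sigma$. We ask the same question for the limiting rates of the uniform input under regular convex constraints. In both settings, the answer is $c_1=c_2=e/2$.

## 3. Log-Concave Inputs

### 3.1 Elementary Background on Pairwise Bounds

For any input, $F$ is nonnegative and nonincreasing. Also, $F(t)+\frac n2\log(4\pi t)=h_2(X+\sqrt tN)$ is nondecreasing, because convolution does not decrease $h_2$. Hence
$$F(t')\le F(t)\le F(t')+\frac n2\log\frac{t'}t,\qquad t\le t',\tag{5}$$
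and, for the uniform input,
$$F_n(t)\ge\log\mathrm{Vol}(\mathcal S_n)-\frac n2\log(4\pi t).\tag{6}$$

In our notation, the bound of [3, Section 4.2] with the auxiliary channel $\mathcal N(x,s^2I_n)$ reads
$$I(\sigma^2)\ge F\left(\frac{\sigma^2+s^2}2\right)-\frac n2[\xi-\log(1+\xi)],\qquad \xi=\frac{\sigma^2}{s^2}.\tag{7}$$
The choice $s=\sigma$ is their Jensen bound.

### 3.2 The Comparison Theorem

**Theorem 1.** *Let $X$ be a log-concave random vector in $\mathbb R^n$, let $0<\alpha<\beta\le\infty$, and put $c=b(\alpha)/b(\beta)$. Then, for every $t>0$,*
$$H_\beta(ct)\le H_\alpha(t)\le H_\beta(t/c).\tag{8}$$
*In neither inequality can $c$ be replaced by a smaller constant. The case $\alpha=1$, $\beta=2$ is (3).*

The theorem rests on a two-sided estimate of a divergence. Let $f_\alpha$ be the probability density proportional to $p_t^\alpha$, let $\mathbf E_\alpha$ denote expectation under it, and define
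$$\kappa=n-t\,\mathbf E_\alpha\{\Delta u_t\}.$$

**Lemma 1.** *If $X$ is bounded and log-concave, then for all $\alpha,t\in(0,\infty)$ we have $0\le\kappa\le n$ and*
$$\left|D(f_\alpha\|p_t)-\frac n2\,\delta(\alpha)\right|\le\frac\kappa2\,\delta(\alpha).$$

Lemma 1 is proved in Appendix A.

*Proof of Theorem 1.* Suppose first that $X$ is bounded. Then $u_t(y)=\|y\|^2/(2t)+O(1+\|y\|)$, $\nabla u_t(y)=y/t+O(1)$, and the Hessian of $u_t$ is bounded. These estimates justify the differentiations and integrations by parts here and in Appendix A. In particular,
$$\mathbf E_\alpha\|\nabla u_t\|^2=\frac1\alpha\mathbf E_\alpha\{\Delta u_t\},\qquad \mathbf E_\alpha\{y\cdot\nabla u_t\}=\frac n\alpha.\tag{9}$$

Let $\alpha\ne1$. The heat equation gives $\partial_tp_t=\frac12p_t(\|\nabla u_t\|^2-\Delta u_t)$, so that $\partial_th_\alpha(p_t)=\frac12\mathbf E_\alpha\{\Delta u_t\}$ by (9). Direct differentiation gives $\partial_\alpha h_\alpha(p_t)=-D(f_\alpha\|p_t)/(\alpha-1)^2$. Using (4) and Lemma 1, we obtain
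$$\frac{\partial H_\alpha}{\partial\log t}=-\frac\kappa2,\qquad \left|\frac{\partial H_\alpha}{\partial\alpha}\right|\le-\frac\kappa2\cdot\frac{d\log b}{d\alpha}.$$
Therefore, for fixed $t_0$, the function $H_\alpha(t_0/b(\alpha))$ is nonincreasing in $\alpha$, and $H_\alpha(t_0b(\alpha))$ is nondecreasing. Both statements extend through $\alpha=1$ and to $\alpha=\infty$, since $H_\alpha(t)$ is continuous in $\alpha$ and uniformly Lipschitz in $\log t$. They are the two inequalities in (8).

If $X$ is unbounded, condition it on $\|X\|\le R$, which preserves log-concavity. The resulting output density, multiplied by $\Pr\{\|X\|\le R\}$, increases to $p_t$ as $R\to\infty$. All Rényi entropies therefore converge. For order one, apply monotone convergence to $x\log(eM/x)$, which increases on $[0,M]$, with $M=(2\pi t)^{-n/2}$.

For optimality, take $n=1$ and let $X$ be uniform on $[0,1]$ or standard exponential. In both cases, as $t\to0$,
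$$H_\alpha(t)=h_\alpha(X)-\tfrac12\log[2\pi tb(\alpha)]+o(1).$$
The uniform law has $h_\alpha(X)=0$, so the left inequality fails for any smaller constant. The exponential law has $h_\alpha(X)=\log b(\alpha)$, so the same is true of the right inequality. $\Box$

Several comments are in order.

1. *Effective dimension.* For $\alpha=1$, the quantity $\kappa$ is the minimum mean square error divided by the noise variance. Roughly, it counts the directions in which the signal exceeds the noise. The results of [9] give Lemma 1 with $n$ in place of $\kappa$ on the right. The gain from $\kappa$ is that it also determines the slope of $H_\alpha$ in $\log t$. By (5), inequality (3) implies (2).

2. *The gap to the cutoff rate.* With $R_0(\sigma^2)=F(2\sigma^2)$, inequality (3) becomes
$$R_0(e\sigma^2/4)\le I(\sigma^2)\le R_0(\sigma^2/e).$$
Every Gaussian input has $I(\sigma^2)=R_0(\sigma^2/2)$, which is the midpoint of this interval on a dB scale.

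3. *Comparison with (7).* The left side of (3) is at least the right side of (7), for every $s$. If $\sigma^2+s^2\ge e\sigma^2$, this follows from the monotonicity of $F$. Otherwise, (5) bounds the right side of (7) by $F(e\sigma^2/2)+\frac n2(1+\log\xi-\xi)$, and the last term is nonpositive. A further variant in [3] also rescales the mean of the auxiliary channel. We do not claim to dominate that variant.

4. *Colored noise and intersymbol interference.* Linear images of log-concave vectors are log-concave. Hence (3) applies to $Y=GX+\sigma K^{1/2}N$, for any matrix $G$ and positive definite $K$, once $X-X'$ in (1) is replaced by $K^{-1/2}G(X-X')$.

5. *A single integral.* The orders $1$ and $\infty$ give $H_\infty(e\sigma^2)\le I(\sigma^2)\le H_\infty(\sigma^2/e)$, where $H_\infty(t)=-\log\max_y\mathbf Ee^{-\|X-y\|^2/(2t)}$. For a symmetric input, the maximum is at $y=0$, so only one extra quadratic cost is needed. The upper bound is a small-ball estimate in terms of mutual information. For isotropic vectors, related estimates with unspecified constants appear in [14] and [15].

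## 4. Constraints with Memory

### 4.1 Capacity Bounds

For $\theta\in(0,\infty)^k$ and $0<t\le\infty$, define
$$Z_n(\theta,t)=\iint\exp\left\{-\theta\cdot[\Phi(x)+\Phi(x')]-\frac{\|x-x'\|^2}{4t}\right\}dx\,dx',\qquad \psi(\theta,t)=\lim_{n\to\infty}\frac{\log Z_n(\theta,t)}n.$$
This is an iterated integral of a fixed sliding-window kernel on pairs of symbols. It is therefore of the type treated by the operator methods of [3, Section 3.4].

**Lemma 2.** *For regular convex constraints, the limits $\psi(\theta,t)$ and $v(\Gamma)$ exist and are finite, and*
$$\mathcal F(t)\triangleq\lim_{n\to\infty}\frac{F_n(t)}n=2v(\Gamma)-\inf_{\theta}\{2\theta\cdot\Gamma+\psi(\theta,t)\}.\tag{10}$$

The proof is in Appendix B. The lemma shows that the Chernoff step in [3] loses nothing for these constraints.

**Theorem 2.** *For regular convex constraints and every $\sigma>0$,*
$$\mathcal F\left(\frac{e\sigma^2}2\right)\le\liminf_{n\to\infty}\frac{I_n(\sigma^2)}n\le\limsup_{n\to\infty}\frac{I_n(\sigma^2)}n\le\mathcal F\left(\frac{2\sigma^2}e\right).\tag{11}$$
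*Moreover,*
$$\mathcal F(e\sigma^2/2)\le C(\Gamma)\le\mathcal F(e\sigma^2/2)+1.\tag{12}$$

*Proof.* The uniform input $X$ is log-concave, so (11) and the left side of (12) follow from (3) and Lemma 2.

For the right side of (12), we use the argument of Zamir and Erez [16]. Let $\tilde X$ be any input on $\mathcal S_n$, independent of $X$ and $N$. Since $\tilde X+X\in2\mathcal S_n$, data processing gives
$$h(\tilde X+\sigma N)-h(X+\sigma N)\le I(\tilde X;\tilde X+X+\sigma N)\le h(\tilde X+X)-h(X)\le n\log2.$$
By (3) and (5), $I_n(\sigma^2)\le F_n(e\sigma^2/2)+n\log(e/2)$. The two losses add up to $n$. $\Box$

The two ends of (11) are the same curve, displaced by $20\log_{10}(e/2)\approx2.67$ dB. This is the most that a better analysis of the uniform input could gain.

Our lower bound need not exceed the EPI bound, but the two can be merged. Split the noise into independent parts of variances $t$ and $\sigma^2-t$. Applying (3) to the first part and the EPI to the second gives
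$$C(\Gamma)\ge\sup_{0<t\le\sigma^2}\frac12\log\left[1+\frac t{\sigma^2}\left(e^{2\mathcal F(et/2)}-1\right)\right].$$
At $t=\sigma^2$, this is the lower bound in (12). As $t\to0$, it is at least the EPI bound of [3], by (6).

### 4.2 Some Examples

**Example 1 – average power constraint.** Let $\phi(x)=x^2$ and $\Gamma=P$. Then $\psi(\theta,t)=\log\pi-\frac12\log[\theta(\theta+\frac1{2t})]$. With $z=P/t$, formula (10) gives
$$\mathcal F(t)=\frac{1+z-\sqrt{1+z^2}}2+\frac12\log\frac{1+\sqrt{1+z^2}}2.$$
The table lists the resulting rates in nats.

| $P/\sigma^2$ | Cutoff rate | Jensen bound | Lower bound in (12) | Capacity |
|---|---|---|---|---|
| 0 dB | 0.220 | 0.234 | 0.304 | 0.347 |
| 10 dB | 1.008 | 1.176 | 1.185 | 1.199 |

$\Box$

**Example 2 – slew-rate limit.** Let $|x_i-x_{i-1}|\le A$ for all $i$, with $x_0=0$. We apply (3) directly, with $t=e\sigma^2/2$. The difference $W=X-X'$ is a random walk whose step $S$ is the difference of two independent uniform variables on $[-A,A]$. Thus $\mathbf ES^2=2A^2/3$, $\mathbf ES^4=16A^4/15$, and $\mathbf Ee^{zS}\le e^{z^2A^2/3}$.

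Put $\lambda=\sqrt3/(4A\sqrt t)$ and $\rho=\mathbf Ee^{-\lambda S^2}$. A decreasing and an increasing function of $|S|$ are negatively correlated, so
$$\mathbf Ee^{-\lambda(w+S)^2}=e^{-\lambda w^2}\,\mathbf E\{e^{-\lambda S^2}\cosh(2\lambda wS)\}\le\rho\,e^{-\lambda w^2+w^2/(4t)}.$$
Iteration gives $\mathbf E\exp\{-\lambda W_n^2-\sum_{i<n}W_i^2/(4t)\}\le\rho^n$. The term $\lambda W_n^2$ does not affect the exponent. Indeed, it is $o(n)$ when $|W_n|\le n^{2/5}$, and otherwise the bounded steps force $\sum_iW_i^2$ to be of order at least $n^{6/5}$. Therefore
$$C\ge-\log\rho\ge\lambda\mathbf ES^2-\frac{\lambda^2}2\mathbf ES^4=\frac A{\sigma\sqrt{6e}}-\frac{A^2}{5e\sigma^2}.$$
At low SNR, this is linear in $A/\sigma$, whereas the EPI bound $\frac12\log[1+2A^2/(\pi e\sigma^2)]$ is quadratic. At $A/\sigma=0.1$, the two values are $0.024$ and $0.0012$. $\Box$

### 4.3 Optimality of the Constants

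The exponential law, which is extremal in Theorem 1, is not a uniform input. One might therefore hope for a narrower interval in (11). The next theorem rules this out.

**Theorem 3.** *Let $0<c<e/2$.*

1. *Under an average power constraint, $\mathcal F(c\sigma^2)>C(P)$ for all sufficiently small $\sigma$.*
2. *There are a window length $m$, real coefficients $g_1,\ldots,g_m$ and a noise level $\sigma$ such that the regular convex constraint*
$$\phi(x_1,\ldots,x_m)=\frac{|x_1|+|x_m|}2+\Big|\sum_{i=1}^mg_ix_i\Big|,\qquad\Gamma=1,\tag{13}$$
*satisfies $\liminf_nI_n(\sigma^2)/n>\mathcal F(\sigma^2/c)$.*

Part 1 follows from (6), which gives $\mathcal F(c\sigma^2)\ge\frac12\log\frac{eP}{2c\sigma^2}$. Part 2 is proved in Appendix C. The idea is to use a steep high-pass filter, so that only a narrow band of the input rises above the noise. The other frequencies consume almost the entire budget and act as a heat bath. The in-band component then behaves like an exponential law.

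### 4.4 Non-Convex Constraints

Without log-concavity, the factor $2$ in the cutoff rate is optimal. For equiprobable $X=\pm1$, we have $\log2-F(ct)=\log(1+e^{-1/(ct)})$. On the other hand, $\log2-I(t)$ is at least the minimum error probability, which is $e^{-(1+o(1))/(2t)}$ as $t\to0$. Thus $F(ct)\le I(t)$ can hold for all $t$ only if $c\ge2$.

The factor $e/2$ is restored if $F$ is replaced by its lower convex envelope as a function of $\log t$. We state this in terms of affine minorants.

**Theorem 4.**

1. *Let $X$ be any bounded random vector, and let $a\in\mathbb R$ and $d>0$. If $F(t)\ge a-\frac d2\log t$ for all $t>0$, then $I(\sigma^2)\ge a-\frac d2\log(e\sigma^2/2)$ for all $\sigma>0$.*
2. *Let $\{\mathcal S_n\}$ be bounded measurable sets with a finite volume exponent, and let $0<d\le1$. If $\liminf_nF_n(t)/n\ge a-\frac d2\log t$ for all $t>0$, then $C(\Gamma)\ge a-\frac d2\log(e\sigma^2/2)$.*

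The proof is in Appendix D. Whenever the limits on the right side of (10) exist, the Chernoff bound shows that this side is a lower bound on $\liminf_nF_n(t)/n$, with or without convexity. Part 2 can thus be applied to the correlation and sign-change constraints of [3], in combination with a power or peak limit.

## 5. Summary and Conclusion

For log-concave inputs, the double integral of [3] determines the mutual information up to a change of $\pm1.33$ dB in SNR, regardless of the dimension. Under regular convex sliding-window constraints, this gives a penalty-free lower bound on capacity and an upper bound on the uniform-input rate. The constants in both are optimal over that class.

The following questions remain open.

1. The window in Theorem 3 is taken to be long. What is the best upper constant for a fixed $m$, and in particular for memoryless constraints?
2. By how much can the gap of one nat in (12) be reduced?
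3. Does Theorem 1 have an analogue for log-concave noise that is not Gaussian?

## Appendix A

*Proof of Lemma 1.* By scaling, we may take $t=1$. Write $u=u_1$, $J=\mathbf E_\alpha\{\Delta u\}$, $D=D(f_\alpha\|p_1)$ and $\delta=\delta(\alpha)$. Differentiation of the convolution gives
$$\nabla^2u(y)=I_n-\mathrm{Cov}(X\mid X+N=y).\tag{A.1}$$
Since $u$ is convex, $0\preceq\nabla^2u\preceq I_n$, and hence $0\le J\le n$. We must show that
$$\frac\delta2J\le D\le\delta\left(n-\frac J2\right).\tag{A.2}$$

*Step 1: the lower bound.* Let $\tau=\sqrt\alpha-1>-1$ and $S(y)=y+\tau\nabla u(y)$. This map is the gradient of a smooth, strongly convex function, so it is a diffeomorphism of $\mathbb R^n$. Thus $\int e^{-u(S(y))}\det\nabla S(y)\,dy=1$, and Jensen's inequality under $f_\alpha$ gives
$$D\ge\mathbf E_\alpha\{\log\det\nabla S-u\circ S+u\}.$$
By concavity, $\log(1+\tau x)\ge x\log(1+\tau)$ on $[0,1]$. Hence $\log\det\nabla S\ge\frac12(\log\alpha)\Delta u$. The bound $\nabla^2u\preceq I_n$ gives
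$$u\circ S-u\le\left(\tau+\frac{\tau^2}2\right)\|\nabla u\|^2=\frac{\alpha-1}2\|\nabla u\|^2.$$
The left side of (A.2) now follows from (9).

*Step 2: a concavity property.* Let $\mu$ be a nonzero, finite, log-concave measure with bounded support. We claim that
$$M(\ell)=\log\max_y(\mu*\gamma_{e^\ell})(y)\quad\text{is concave in }\ell.\tag{A.3}$$
For uniform measures on convex sets, this is the non-symmetric (B)-theorem of [11] and [12]. We derive the general case from the following inequality of [10]. If $V$ has a smooth density $e^{-\varphi}$ on a Euclidean space, $\nabla^2\varphi\succeq I$, and $f$ is smooth and square integrable with $\mathbf E\nabla f(V)=0$, then $\mathrm{Var}f(V)\le\frac12\mathbf E\|\nabla f(V)\|^2$. In particular,
$$\mathbf EV=0\quad\Longrightarrow\quad\mathrm{Var}\|V\|^2\le2\,\mathbf E\|V\|^2.\tag{A.4}$$

Normalize $\mu$ to a probability measure. It suffices to prove (A.3) for $\mu_\epsilon=\mu*\gamma_\epsilon$ and then let $\epsilon\to0$. Draw $X^{(1)},\ldots,X^{(L)}$ independently from $\mu_\epsilon$, let $\bar X$ be their average, and set $W=(X^{(i)}-\bar X)_{i=1}^L$. Gaussian integration gives
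$$\int(\mu_\epsilon*\gamma_r)^L=L^{-n/2}(2\pi r)^{-n(L-1)/2}\,\mathbf Ee^{-\|W\|^2/(2r)}.\tag{A.5}$$

The vector $W$ has a smooth, positive, log-concave density on the subspace where its $L$ blocks sum to zero. Tilt its law by $e^{-\|W\|^2/(2r)}$, and let $V$ be $W/\sqrt r$ under the tilted law. The density of $V$ satisfies the Hessian condition above. Its blocks are exchangeable and sum to zero, so $\mathbf EV=0$.

The second derivative of the logarithm of (A.5) with respect to $\log r$ equals $\frac14\mathrm{Var}\|V\|^2-\frac12\mathbf E\|V\|^2$, which is nonpositive by (A.4). Dividing that logarithm by $L$ and letting $L\to\infty$ proves (A.3).

*Step 3: a pointwise inequality.* We show that, for all $r>0$ and $y,z\in\mathbb R^n$,
$$u_r(z)\ge u(y)+\nabla u(y)\cdot(z-y)-\frac{r-1}2\|\nabla u(y)\|^2+\frac{\log r}2\Delta u(y).\tag{A.6}$$
Fix $y$, put $\zeta=\nabla u(y)$, and let $\mu$ be the law of $X$ multiplied by $e^{\zeta\cdot x}$. Completing the square gives
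$$\log(\mu*\gamma_r)(z-r\zeta)=\zeta\cdot z-u_r(z)-\frac r2\|\zeta\|^2.\tag{A.7}$$
For $r=1$, the right side is concave in $z$ and is maximized at $z=y$.

Hence the smooth function $\ell\mapsto\log(\mu*\gamma_{e^\ell})(y-\zeta)$ lies below $M$ and touches it at $\ell=0$. The spatial gradient vanishes at that point, so the heat equation shows that the derivative in $\ell$ is $-\frac12\Delta u(y)$. Every supergradient of $M$ at $0$ must equal this number. By (A.3),
$$M(\log r)\le M(0)-\frac{\log r}2\Delta u(y).$$
The left side is at least (A.7), and $M(0)=\zeta\cdot y-u(y)-\frac12\|\zeta\|^2$. This proves (A.6).

*Step 4: the upper bound.* We differentiate the Prékopa–Leindler inequality at an endpoint, a device familiar from [17]. Define
$$w(y)=(\alpha-1)\left[y\cdot\nabla u(y)-u(y)-\frac12\|\nabla u(y)\|^2\right]+\frac{\log\alpha}2\Delta u(y).$$
Convexity of $u$, and (A.6) with $r=\alpha$ at the point $\alpha z$, give respectively
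$$\alpha u(x)\ge\alpha u(y)+\alpha\nabla u(y)\cdot(x-y),$$
$$u_\alpha(\alpha z)\ge\alpha u(y)+\alpha\nabla u(y)\cdot(z-y)+w(y).$$
If $y=(1-\epsilon)x+\epsilon z$ with $0<\epsilon<1$, the gradient terms cancel in the convex combination, and
$$(1-\epsilon)\alpha u(x)+\epsilon u_\alpha(\alpha z)\ge\alpha u(y)+\epsilon w(y).$$

Let $Q=\int e^{-\alpha u}$. Since $\int e^{-u_\alpha(\alpha z)}dz=\alpha^{-n}$, the Prékopa–Leindler inequality yields $\mathbf E_\alpha e^{-\epsilon w}\ge(Q\alpha^n)^{-\epsilon}$. The function $w$ grows at most quadratically and $f_\alpha$ has Gaussian tails, so we may differentiate at $\epsilon=0$ to obtain
$$\mathbf E_\alpha w\le\log Q+n\log\alpha.$$
By (9) and the identity $D=-(\alpha-1)\mathbf E_\alpha u-\log Q$,
$$\mathbf E_\alpha w-\log Q=D+n\left(1-\frac1\alpha\right)+\frac\delta2J.$$
The last two displays give the right side of (A.2). $\Box$

## Appendix B

*Proof of Lemma 2.* Let $\bar a=(a,\ldots,a)\in\mathbb R^n$ and $2\eta=\min_j[\Gamma_j-\phi_j(a,\ldots,a)]>0$. By convexity, each set $\{\Phi\le ns\}$, $s\in[0,\infty)^k$, lies in a dilate of $\mathcal S_n$ about $\bar a$ with ratio $O(1+\|s\|)$. Hence $Z_n(\theta,t)<\infty$ for large $n$.

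The costs are nonnegative, so discarding the windows that straddle a block boundary gives $Z_{n+n'}\le Z_nZ_{n'}$. By Fekete's lemma, $\psi$ exists and $\psi\le\frac1n\log Z_n$. Integration over a small cube about $(\bar a,\bar a)$ shows that $\psi>-\infty$.

Fix $t\in(0,\infty]$, let $\Omega$ be the infimum in (10), and define
$$G_n(s,s')=\frac1n\log\iint_{\Phi(x)\le ns,\ \Phi(x')\le ns'}e^{-\|x-x'\|^2/(4t)}\,dx\,dx'.$$
The Chernoff bound gives $\limsup_nG_n(\Gamma,\Gamma)\le\Omega$.

For the converse, note that $G_n$ is symmetric and nondecreasing, and is concave by Prékopa's theorem. The map $x\mapsto(x+\bar a)/2$ contracts distances and sends $\mathcal S_n$ into $\{\Phi\le n(\Gamma-\eta\mathbf 1)\}$. Thus
$$G_n(\Gamma-\eta\mathbf 1,\Gamma-\eta\mathbf 1)\ge G_n(\Gamma,\Gamma)-2\log2.$$
It follows that $G_n$ has a supergradient $(\theta_n,\theta_n)$ at $(\Gamma,\Gamma)$, with $\theta_n\ge0$ and $\|\theta_n\|_1\le(\log2)/\eta$.

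Let $\theta=\theta_n+\epsilon\mathbf 1$. Substitute $e^{-\theta_j\Phi_j}=\int_0^\infty n\theta_je^{-n\theta_js_j}\mathbf 1\{\Phi_j\le ns_j\}\,ds_j$ into $Z_n$, and apply the supergradient inequality. This gives
$$Z_n(\theta,t)=\prod_j(n\theta_j)^2\iint_{s,s'\ge0} e^{nG_n(s,s')-n\theta\cdot(s+s')}\,ds\,ds'\le e^{nG_n(\Gamma,\Gamma)-2n\theta_n\cdot\Gamma}\prod_j\left(\frac{\theta_j}\epsilon\right)^2.$$
Since $\psi\le\frac1n\log Z_n$, we obtain $\Omega\le G_n(\Gamma,\Gamma)+2\epsilon\sum_j\Gamma_j+O(1/n)$. Letting $n\to\infty$ and then $\epsilon\to0$ shows that $G_n(\Gamma,\Gamma)\to\Omega$. The limit is finite, again by integration over a small cube.

The case $t=\infty$ gives the existence of $v(\Gamma)$. The case of finite $t$ then gives (10). $\Box$

## Appendix C

*Proof of part 2 of Theorem 3.* The construction has three parameters: a bandwidth $\nu\in(0,1)$, a variance $t>0$, and an integer $r=m-1\ge1$. They will be chosen in this order.

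*Step 1: the filter.* Let $g_1,\ldots,g_m$ be the coefficients of the polynomial
$$g(z)=\left[\frac{1-z}{2\sin(\pi\nu/2)}\right]^r.$$
For $|\omega|\le\pi$, we have $|g(e^{i\omega})|<1$ exactly when $|\omega|<\pi\nu$. By dominated convergence,
$$\eta^2\triangleq\frac1{2\pi}\int_{-\pi}^\pi\min\{|g(e^{i\omega})|^2,|g(e^{i\omega})|^{-2}\}\,d\omega\longrightarrow0\quad\text{as }r\to\infty.$$

For $n\ge2r$, the total cost in (13) is the norm $\Phi(x)=\|\Lambda x\|_1+\|Tx\|_1$. Here $\Lambda$ is diagonal with entries in $\{\frac12,1\}$, and $T$ is the $(n-r)\times n$ matrix of the filter. The constraint is therefore regular convex, with $a=0$.

Let $\lambda_i$ be the eigenvalues of $T^{\mathsf T}T$. Let $\Pi$ be the orthogonal projection onto the eigenspaces with $\lambda_i\le1$, and let $d$ be its rank. The matrix $TT^{\mathsf T}$ is Toeplitz with symbol $|g|^2$. By Szegő's theorem [18], its empirical eigenvalue distribution converges to the law of $|g(e^{i\omega})|^2$ for uniform $\omega$. Hence
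$$\frac dn\to\nu,\qquad\frac1n\sum_i\min\{\lambda_i,\lambda_i^{-1}\}\to\eta^2.\tag{C.1}$$

*Step 2: covariance bounds.* Let $X$ be uniform on $\mathcal S_n$, and let $\tilde X$ have density proportional to $e^{-\Phi}$. Then $\tilde X$ has the law of $RX$, where $nR$ is an independent Gamma variable of shape $n+1$. In particular, $\mathbf ER=1+1/n$.

We use a Gaussian mixture representation, in the manner of [19]:
$$e^{-|x|}=\int_0^\infty(2\pi s)^{-1/2}e^{-x^2/(2s)-s/2}\,ds.$$
Write $\Phi(x)=\|Bx\|_1$, where $B$ stacks $\Lambda$ and $T$, and introduce a mixing variable $s_i$ for each row. Given $\Sigma=\mathrm{diag}(s_i)$, the vector $\tilde X$ is centered Gaussian with covariance $(B^{\mathsf T}\Sigma^{-1}B)^{-1}$. Therefore $\mathrm{Cov}(B\tilde X)\preceq\mathbf E\Sigma$.

The same integral gives $\mathbf E\{s_i\mid\tilde X\}=1+|(B\tilde X)_i|$. Thus $\mathbf Es_i$ is finite and at most $1+\sqrt{\mathbf Es_i}$, which implies $\mathbf Es_i<3$. Since $\mathbf ER^2\ge1$,
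$$\mathrm{Cov}(X)\preceq12I,\qquad\mathrm{Cov}(TX)\preceq3I.$$

Put $U=\Pi X$ and $V=X-U$. The last display gives $\mathbf E\|TU\|^2\le12\sum_{\lambda_i\le1}\lambda_i$ and $\mathbf E\|V\|^2\le3\sum_{\lambda_i>1}\lambda_i^{-1}$. By (C.1), for large $n$,
$$\mathbf E\|TU\|^2\le16\eta^2n,\qquad\mathbf E\|V\|^2\le16\eta^2n.\tag{C.2}$$

*Step 3: division of the budget.* The triangle inequality gives $\Phi(U)+\Phi(V)\le\Phi(X)+2\|TU\|_1+2\|\Lambda V\|_1$. By (C.2) and the Cauchy–Schwarz inequality,
$$\mathbf E\Phi(U)+\mathbf E\Phi(V)\le n(1+16\eta).$$
For $\epsilon>0$, a change of variables and Jensen's inequality give
$$(1+\epsilon)^{-d}=\mathbf Ee^{\Phi(\tilde X)-\Phi(\tilde X+\epsilon\Pi\tilde X)}\ge e^{-\epsilon\mathbf E\Phi(\Pi\tilde X)}.$$
Letting $\epsilon\to0$ yields $\mathbf E\Phi(\Pi\tilde X)\ge d$, and so $\mathbf E\Phi(U)\ge d-1$. Consequently,
$$\mathbf E\Phi(U/2+V)\le n[1-\nu/2+16\eta+o(1)].\tag{C.3}$$

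*Step 4: a test pair.* Let $V'$ be a conditionally independent copy of $V$ given $U$. Let $W\sim\mathcal N(0,2t\Pi)$ be independent of $(U,V,V')$. With $\rho=1+\nu/2$, set
$$A=\rho(U/2+V),\qquad A'=\rho(U/2+V')+W.$$
Since $\|TW\|\le\|W\|$, we have $\mathbf E\Phi(W)\le2\sqrt{2tdn}\le3n\sqrt t$. Suppose that
$$24\eta+3\sqrt t<\nu^2/4.\tag{C.4}$$
Then (C.3) gives $\mathbf E\Phi(A)\le n$ and $\mathbf E\Phi(A')\le n$ for large $n$. Also, (C.2) gives $\mathbf E\|A-A'\|^2\le2td+72\eta^2n$.

Compute the entropies of $U$, $V$ and $W$ on their respective subspaces. The linear map $(U,V,V',W)\mapsto(A,A')$ has determinant $2^{-d}\rho^{2n-d}$, and $h(U,V,V')=2h(X)-h(U)$. Hence
$$h(A,A')=2\log\mathrm{Vol}(\mathcal S_n)-h(U)+\frac d2\log(\pi et)+(2n-d)\log\rho.$$
The Gibbs variational inequality now shows that, for every $\theta>0$,
$$2n\theta+\log Z_n(\theta,t)\ge h(A,A')-\frac d2-\frac{18\eta^2n}t.$$
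Let $\bar h=\liminf_nh(U)/n$. This is finite, by the last inequality and the covariance bound. Lemma 2 gives
$$\mathcal F(t)\le\bar h-\frac\nu2\log(\pi t)-(2-\nu)\log\left(1+\frac\nu2\right)+\frac{18\eta^2}t.\tag{C.5}$$

*Step 5: conclusion.* Projecting the output gives $I_n(\sigma^2)\ge I(X;\Pi Y)\ge h(U)-\frac d2\log(2\pi e\sigma^2)$. Set $\sigma^2=ct$. Using (C.5) and $(2-\nu)\log(1+\nu/2)\ge\nu-\nu^2$, we obtain
$$\liminf_{n\to\infty}\frac{I_n(\sigma^2)}n-\mathcal F(\sigma^2/c)\ge\frac\nu2\log\frac e{2c}-\nu^2-\frac{18\eta^2}t.$$
Choose $\nu<\frac12\log\frac e{2c}$, and then $t$ with $3\sqrt t<\nu^2/8$. Finally, take $r$ so large that (C.4) holds and the right side above is positive. $\Box$

## Appendix D

*Proof of Theorem 4.* We use two published results. First, for bounded $X$ and $\Sigma=\mathrm{Cov}(X\mid X+N/\sqrt s)$, the first two derivatives of $I(1/s)$ in $s$ are $\frac12\mathbf E\,\mathrm{tr}\,\Sigma$ and $-\frac12\mathbf E\,\mathrm{tr}\,\Sigma^2$ [20], [21]. Second, the reverse logarithmic Sobolev inequality [22] states that a smooth log-concave probability density $e^{-\varphi}$ on $\mathbb R^n$ satisfies
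$$h(e^{-\varphi})\le\frac n2\log(2\pi e)-\frac12\int e^{-\varphi}\log\det\nabla^2\varphi,\tag{D.1}$$
provided the integrals converge.

For part 1, fix $\rho\in(0,1)$ and put $d'=\rho d$. Since $F\ge0$, the hypothesis implies $F(t)\ge\rho a-\frac{d'}2\log t$. The function $I(t)+\frac{d'}2\log t$ tends to infinity as $t\to\infty$. It also does so as $t\to0$, because $I(t)\ge F(2t)$ and $d'<d$. It therefore has a global minimizer $t_0$. We claim that
$$I(t_0)\ge F(t_0)-\frac{d'}2\log\frac e2.\tag{D.2}$$
Given this claim, $I(t)+\frac{d'}2\log t\ge\rho a-\frac{d'}2\log\frac e2$ for all $t$, and part 1 follows as $\rho\to1$.

To prove (D.2), rescale so that $t_0=1$, and let $Y=X+N$. The first- and second-order conditions for a minimum are
$$\mathbf E\,\mathrm{tr}\,\Sigma=d',\qquad\mathbf E\,\mathrm{tr}\,\Sigma^2\le d'.\tag{D.3}$$
Let $\tilde X$ be a conditionally independent copy of $X$ given $Y$. Then $I(X;Y)=I(X;\tilde X)+I(X;Y\mid\tilde X)$. The Donsker–Varadhan inequality bounds the first term:
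$$I(X;\tilde X)\ge F(1)-\frac14\mathbf E\|X-\tilde X\|^2=F(1)-\frac{d'}2.$$

Given $X=x$ and $\tilde X=\tilde x$, the density of $Y$ is proportional to $\gamma_1(y-x)\gamma_1(y-\tilde x)/p_1(y)$. By (A.1), which holds for any bounded input, its negative logarithm has the bounded Hessian $I_n+\Sigma(y)$. Since $h(Y\mid\tilde X)=\frac n2\log(2\pi e)$, inequality (D.1) gives
$$I(X;Y\mid\tilde X)\ge\frac12\mathbf E\log\det(I_n+\Sigma).$$
The function $x^{-1}\log(1+x)=\int_0^1(1+\tau x)^{-1}d\tau$ is convex. Its tangent at $x=1$ yields
$$\log(1+x)\ge x\log2+\left(\log2-\tfrac12\right)(x-x^2),\qquad x\ge0.$$
Applying this to the eigenvalues of $\Sigma$ and using (D.3), we get $I(X;Y\mid\tilde X)\ge\frac{d'}2\log2$. This proves (D.2).

For part 2, fix $\rho\in(0,1)$ and $\epsilon>0$, and let $L(t)=\rho(a-\frac d2\log t)-\epsilon$. We check that $F_n/n\ge L$ on all of $(0,\infty)$ once $n$ is large. For large $t$, this holds because $L(t)<0$. For small $t$, it follows from (6), uniformly in large $n$, because $\rho d<1$. On the remaining compact interval, it follows from the hypothesis and the equicontinuity given by (5). Now apply part 1, and let $n\to\infty$, $\epsilon\to0$ and $\rho\to1$. $\Box$
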